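# The Direction of Causal Time Series with Infinitely Many Hidden Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard rule orients a time series by choosing the ordering in which it follows a causal ARMA model with independent non-Gaussian noise. We ask whether this rule can fail when the data come from a causal linear system with infinitely many hidden sources. For ARMA processes with a non-trivial autoregressive part, the answer depends on the noise. If the noise has all exponential moments, the rule is correct for every such system. If the noise is logistic, Student-t or Cauchy, or belongs to a wider class of infinitely divisible laws, then a linear system running in the opposite direction produces exactly the same distribution. For an AR(1) process, countably many independent two-dimensional sources with finite impulse responses suffice. For logistic noise, the opposite system can be a Hilbert space AR(1) process with a strictly contracting operator and any prescribed finite number of moments. Hence the condition of all exponential moments cannot be weakened to some exponential moment. All results concern the population distribution.

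## 1. Introduction

Many methods of causal discovery prefer the direction in which the regression residuals are independent of the regressors. Peters et al. (2009) examined this principle on time series, where the true direction is known. They showed that a causal ARMA process with an autoregressive part has a causal ARMA representation in reversed time only if its noise is Gaussian, and they used this asymmetry to orient EEG recordings.

That theorem compares two explanations, each with a single noise source. An EEG channel, however, adds up the responses of very many unobserved sources. To trust the principle on such data, one needs to know whether a large hidden linear system running *forward* can produce an exact non-Gaussian ARMA process running *backward*. The question also bears on the physical interpretation of linearity in one time direction (Janzing, 2010), since physical systems often have infinitely many degrees of freedom.

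The closest earlier results keep the noise finite-dimensional. Weiss (1975) and Cheng (1992) treat reversibility and uniqueness for scalar linear processes. Chan et al. (2006) characterize reversibility in distribution for multivariate linear processes. Bauer et al. (2016) extend the result of Peters et al. to fully observed VARMA processes. Geiger et al. (2015) identify autoregressive coefficients in the presence of finitely many hidden components.

We place no restriction on the size of the hidden system. We only require that disturbances at different times are i.i.d., that they act in one time direction, and that their effects add. For ARMA processes with an autoregressive part we find two regimes.

- If the noise is non-Gaussian and has all exponential moments, no such system generates the process in the opposite direction. This extends to multivariate, non-rational filters of full column rank (Theorem 1). Under a slightly stronger tail condition, it survives the addition of any independent process with all exponential moments (Theorem 2).
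- If the noise is logistic, Student-t or Cauchy, among others, such a system exists (Theorem 3). For logistic noise it can be exponentially stable with finite variance (Theorem 4). On the output of this system, the residual criterion selects the wrong direction.

Reversing a process *approximately* is easy: truncate its impulse response and date each disturbance by the end of its effect. (See Bickel & Bühlmann, 1997, on limits of linear processes.) Our construction is exact. It absorbs each truncation error into a small, previously unused part of the noise, and then truncates that part in turn. The tools come from the decomposition theory of probability laws (Cuppens, 1975; Linnik & Ostrovskii, 1977).

Section 2 defines the model. Section 3 proves identifiability and Section 4 constructs the reversed systems. Section 5 applies the results to common noise distributions. Three lemmas are deferred to the appendix.

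## 2. Setting

### 2.1. Model

A process $(X_t)_{t\in\mathbb Z}$ in $\mathbb R^n$ is a *backward superposition* if

$$X_t=\sum_{s\ge t}P_s(s-t), \tag{1}$$

where the *pulses* $P_s=(P_s(k))_{k\ge0}$ are i.i.d. random sequences and the series converges almost surely. The entries of one pulse may depend on each other. A *forward superposition* is the time reversal of such a process. We call $X$ *linearly reversible* if it has the distribution of a backward superposition.

This class contains all backward ARMA processes. It also contains the outputs $X_t=CZ_t$ of all stable systems

$$Z_t=AZ_{t+1}+\xi_t \tag{2}$$

with i.i.d. noise, in finite or infinite dimension: take $P_s(k)=CA^k\xi_s$. It is closed under independent sums, so it allows for measurement noise.

Throughout, an *ARMA process* is the stationary solution of $\phi(B)X_t=\theta(B)\epsilon_t$, where $B$ is the backward shift. We assume:

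- $\phi$ and $\theta$ have degrees $p\ge1$ and $q\ge0$, constant term 1, and no common zero;
- $\phi$ has no zero in $|z|\le1$;
- the $\epsilon_t$ are real and i.i.d., with $\mathbf E|\epsilon_0|^\tau<\infty$ for some $\tau\in(0,1]$.

Then $X_t=\sum_{k\ge0}h_k\epsilon_{t-k}$ with $h(z)=\theta(z)/\phi(z)$, and $0<\limsup_k|h_k|^{1/k}<1$.

A random vector $Y$ is *light-tailed* if $\mathbf E e^{c|Y|}<\infty$ for every $c>0$. In that case $M_Y(y)=\mathbf E e^{y\cdot Y}$ is entire, and $K_Y=\log M_Y$ is convex for real $y$. Constants count as Gaussian.

We use two classical facts (see Linnik & Ostrovskii, 1977). By Hadamard's theorem, a zero-free entire function of finite order is the exponential of a polynomial, whose degree is at most the order. By Marcinkiewicz's theorem, $M_Y$ is the exponential of a polynomial only if $Y$ is Gaussian.

**Lemma 1** *Let $X$ satisfy (1), with mean zero and finite variance. Let $\mathcal L$ be the closed linear span of its coordinates in $L^2$. For $W\in\mathcal L$ put $W^s=\mathbf E[W\mid P_s]$. Then:*

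*(i) $X_t^s=0$ for $t>s$.*

*(ii) $W=\sum_sW^s$ in $L^2$. In particular, $W-W^s$ is a function of the pulses other than $P_s$.*

*(iii) If $W$ is light-tailed, so is every subsum of this series. At each complex argument, the moment generating functions of the partial sums tend to $M_W$, and those of the remainders tend to 1.*

**Proof.** Each partial sum of (1) is an independent summand of $X_t$, so its variance is at most that of $X_t$. The centered series therefore converges in $L^2$. Its sum differs from $X_t$ by a constant, which must be zero. This gives (i), and (ii) for the coordinates of $X$. The variables satisfying (ii) with mean zero form a closed subspace, namely the orthogonal sum of the centered parts of the spaces $L^2(P_s)$. Hence (ii) holds on $\mathcal L$.

Subsums are conditional expectations of $W$. Jensen's inequality bounds their exponential moments uniformly, and (iii) follows by uniform integrability. □

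### 2.2. Decision Rule

In the population case, the rule of Peters et al. (2009) selects the ordering in which the data form an ARMA process with non-Gaussian noise. Suppose the true mechanism is a superposition. The rule can then be wrong about a given ARMA process exactly when that process is linearly reversible. In that case two opposite mechanisms produce the same distribution, so no method can separate them.

## 3. Time Identifiability

We state the first result for general vector-valued filters. Let

$$X_t=\sum_{k\ge0}H_k\epsilon_{t-k},\qquad H_k\in\mathbb R^{n\times d},\qquad \sum_k\|H_k\|^2<\infty. \tag{3}$$

The noise directions with a finite response form the subspace

$$F=\{e\in\mathbb R^d: H_ke=0\text{ for all large }k\}.$$

**Theorem 1** *In (3), let the $\epsilon_t$ be i.i.d., centered and light-tailed. Let $H(z)=\sum_kH_kz^k$ have rank $d$ almost everywhere on $|z|=1$. If $X$ is linearly reversible, then*

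$$\epsilon_0=\gamma+\zeta,\qquad \gamma\text{ Gaussian},\quad \zeta\in F\text{ a.s.},\quad \gamma\text{ and }\zeta\text{ independent}. \tag{4}$$

*The converse holds if $n=1$ or if $H$ is rational. In particular, an ARMA process with light-tailed noise is linearly reversible if and only if the noise is Gaussian.*

**Proof.** We begin with the converse.

$\Leftarrow$: Under (4), $X$ is a sum of two independent processes. Choose $k_0$ such that $H_k$ vanishes on $F$ for $k>k_0$. The part driven by $\zeta$ has the form (1), with $P_s(k)=H_{k_0-k}\zeta_{s-k_0}$ for $k\le k_0$ and $P_s(k)=0$ otherwise.

If $n=1$, the Gaussian part has the same law as its time reversal. If $H$ is rational, it is a linear function of a finite-dimensional Gaussian AR(1) state with a stable matrix $A$. Restrict the state to the span of its support, so that its covariance $\Gamma$ is invertible. The state then satisfies (2) with the stable matrix $\Gamma A^{\top}\Gamma^{-1}$ (Bauer et al., 2016, Proposition 3).

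$\Rightarrow$: We first check that the coordinates of $\epsilon_0$ lie in $\mathcal L$. Consider the coefficient sequences, with respect to $\epsilon$, of all finite linear combinations of $X$. A square-summable sequence orthogonal to all of them has a Fourier transform that $H$ annihilates almost everywhere. It is therefore zero, so these coefficient sequences are dense. We may thus assume that $X$ satisfies (1) and that $\epsilon$ is defined on the same probability space.

Fix $s\in\mathbb Z$ and $a\in F^\perp$. For any $k_1>\max(s,0)$ we have $\bigcap_{k\ge k_1}\ker H_k\subset F$. Hence there are finitely many vectors $w_k$, with $k\ge k_1$, such that $\sum_kH_k^\top w_k=a$. Put

$$V=a\cdot\epsilon_0-\sum_kw_k\cdot X_k.$$

The coefficient of $\epsilon_0$ in $V$ is zero, so $V$ is independent of $\epsilon_0$. Also, $V$ is light-tailed, because $K_{\epsilon_0}(y)=O(|y|^2)$ on bounded sets and the $H_k$ are square-summable.

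By Lemma 1(i), the pulse $P_s$ contributes nothing to these $X_k$. Hence $V^s=a\cdot\epsilon_0^s$, and

$$(\epsilon_0,V)=(\epsilon_0^s,\;a\cdot\epsilon_0^s)+\text{a vector independent of }P_s.$$

Thus two independent variables share an additive component. Lemma 2 in Appendix A gives

$$K_{\epsilon_0^s}(y+a)=K_{\epsilon_0^s}(y)+a^\top\Sigma_sy+\tfrac12a^\top\Sigma_sa,\qquad \Sigma_s=\operatorname{cov}(\epsilon_0^s).$$

Sum over $s$ using Lemma 1. With $\Sigma=\operatorname{cov}(\epsilon_0)$,

$$K_{\epsilon_0}(y+a)=K_{\epsilon_0}(y)+a^\top\Sigma y+\tfrac12a^\top\Sigma a\qquad(y\in\mathbb R^d,\ a\in F^\perp). \tag{5}$$

Taking $y=0$ shows that the projection $\epsilon_0^\perp$ of $\epsilon_0$ onto $F^\perp$ is Gaussian. Let $\gamma$ be the best linear predictor of $\epsilon_0$ from $\epsilon_0^\perp$, and let $\zeta=\epsilon_0-\gamma$. Then $\gamma$ is Gaussian and $\zeta\in F$. Every linear function of $\zeta$ has the form $y\cdot\epsilon_0$, with $a^\top\Sigma y=0$ for all $a\in F^\perp$. By (5), the joint moment generating function of $\zeta$ and $\epsilon_0^\perp$ factorizes. This proves (4).

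For an ARMA process, $F=\{0\}$, and centering the noise only changes $X$ by a constant. □

The rank condition excludes models with more sources than channels. Under a slightly stronger tail condition, one source determines the direction regardless of how many others are present.

**Theorem 2** *Let $X_t=\sum_{k\ge0}h_k\epsilon_{t-k}+W_t$ be real-valued, where $h\in\ell^2$ has infinitely many non-zero entries. Let the $\epsilon_t$ be i.i.d., centered and non-Gaussian, with $\mathbf E\exp(|\epsilon_0|^{1+\delta})<\infty$ for some $\delta>0$. Let $W$ be any process independent of $\epsilon$ such that each $W_t$ is light-tailed. Then $X$ is not linearly reversible.*

**Proof.** The function $M_{\epsilon_0}$ has finite order. By the theorems of Hadamard and Marcinkiewicz, it has a zero $z_0\in\mathbb C$.

Suppose (1) holds, and center $X$. Fix $m$ with $h_m\ne0$. Split $X=X'+X''$, where $X'=\sum_{s\le S}X^s$. By Lemma 1(iii), we can choose $S\ge m$ such that $\mathbf E\exp(z_0X''_m/h_m)\neq0$. Then choose $N>S$ with $h_N\ne0$, and define

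$$L_z(X)=(z_0-z)X_m/h_m+zX_N/h_N,\qquad z\in\mathbb C.$$

The coefficient of $\epsilon_0$ in $L_z(X)$ is $z_0$, so $\mathbf Ee^{L_z(X)}=0$ for all $z$. Since $X'_N=0$, this reads

$$\mathbf E e^{(z_0-z)X'_m/h_m}\cdot\mathbf Ee^{L_z(X'')}=0\qquad(z\in\mathbb C). \tag{6}$$

Both factors are entire. The first is non-zero at $z=z_0$ and the second at $z=0$, a contradiction. □

**Remark.** Real zeros have the same effect, even with heavy tails. Suppose the noise of an ARMA process has a characteristic function $\chi$ that vanishes at some $z_0\in\mathbb R$ but on no interval. Repeat the argument above with characteristic functions, splitting the series (1) without centering. The second factor in (6) is non-zero for small real $z$. So the characteristic function of $X'_m$, and hence that of $X_m$, vanishes on an interval. But the zero set of $\prod_k\chi(h_ku)$ is a countable union of nowhere dense sets. By Baire's theorem this is a contradiction, so the process is not linearly reversible.

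## 4. Time Reversibility

We now consider infinitely divisible noise whose Lévy measure $\nu$ satisfies

$$\nu(dx)\ge\frac{g(x)}{|x|}\,dx,\qquad \lim_{x\to0}g(x)=\infty,\qquad g(x)\ge ce^{-\lambda|x|}\quad(x\neq0), \tag{7}$$

for some function $g$ and some $c,\lambda>0$. Informally, the noise has many small jumps, and both tails are at least exponential. Section 5 lists examples.

**Theorem 3** *Let $X$ be an ARMA$(p,q)$ process whose noise is infinitely divisible and satisfies (7). Then $X$ has the law of an independent sum of a Gaussian ARMA process (possibly constant) and countably many moving averages of finite order. Each moving average is driven by i.i.d. noise of dimension at most $p+1$. Moreover, $X$ is linearly reversible.*

**Proof.** Write $\mathrm{Lap}(\lambda)$ for the law with density $\frac\lambda2e^{-\lambda|x|}$. Its characteristic function is $(1+u^2/\lambda^2)^{-1}$ and its Lévy density is $e^{-\lambda|x|}/|x|$.

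*Step 1: splitting the noise.* For each $i\ge1$ there is $\lambda_i\ge i$ with $e^{-\lambda_i|x|}\le2^{-i}g(x)$ for all $x\ne0$. Indeed, $g\ge2^i$ near zero, and elsewhere the exponential lower bound suffices. Subtract all the Lévy densities $e^{-\lambda_i|x|}/|x|$ from $\nu$, and cut the remaining measure along dyadic annuli. This gives

$$\epsilon_0\stackrel d=\gamma+\sum_{i\ge1}Y_i$$

with independent terms. Here $\gamma$ is Gaussian. Each $Y_i$ is either a Laplace variable or a constant plus a compound Poisson variable with bounded jumps. Infinitely many are Laplace, and these have summable variances.

We use the Lévy–Khintchine centering for each $Y_i$. Since $\int_{|x|>1}|x|^\tau\nu(dx)<\infty$ (Sato, 1999, Theorem 25.3), their characteristic exponents $\psi_i$ satisfy

$$\sum_i|\psi_i(u)|=O(|u|^\tau)\quad\text{on bounded sets}. \tag{8}$$

The part of $X$ driven by $\gamma$ has the same law as its reversal. We may therefore assume $\gamma=0$.

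*Step 2: truncation.* The *response* of a polynomial $v$ is the coefficient sequence of $v\theta/\phi$. Norms of polynomials refer to their coefficients. For $\deg v<k$ define the linear map

$$\Pi_kv=\phi\cdot[v/\phi]_{<k},$$

where $[\,\cdot\,]_{<k}$ keeps the terms of degree less than $k$. It has three properties.

(a) $\Pi_kv$ is a multiple of $\phi$ of degree less than $k+p$. Its response vanishes beyond lag $k+q$.

(b) If $\phi$ divides $v$, then $\Pi_kv=v$.

(c) $\Pi_kz^n=z^n+z^kr_{k-n}(z)$, where $\deg r_l<p$ and $\|r_l\|_1\le C\beta^l$ for fixed $C$ and $\beta<1$.

Property (c) follows from $\Pi_kz^n-z^n=-z^n\phi\,[1/\phi]_{\ge k-n}$ and the geometric decay of the coefficients of $1/\phi$.

*Step 3: absorbing the truncation errors.* Fix $1>\delta_1>\delta_2>\cdots\to0$. Put $Y_{i,j}=(1-\delta_j)Y_i$ if $Y_i$ is Laplace, and $Y_{i,j}=Y_i$ otherwise. We construct finite sets $I_1\subset I_2\subset\cdots$ exhausting $\mathbb N$, delays $n_i\ge0$, and cutoffs $0=k_0<k_1<\cdots$. They will satisfy $n_i<k_{j-1}+p\le k_j$ for $i\in I_j$. Define the random polynomials

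$$G_j=\sum_{i\in I_j}Y_{i,j}\,z^{n_i}.$$

Start with any non-empty finite $I_1$, with all delays zero. Given $I_j$, proceed as follows.

1. Give each $i\in I_j$ its own set of unused Laplace indices, called its *helpers*. It receives $p$ helpers if $Y_i$ is Laplace, and $p+1$ otherwise.
2. Choose $k_j$ large, as specified below.
3. For each $i\in I_j$, give $p$ of its helpers the delays $k_j,\dots,k_j+p-1$. Give the remaining helper, if any, the delay $n_i$.
4. Form $I_{j+1}$ by adding all helpers and finitely many further indices with delay zero, so that $j\in I_{j+1}$.

In the coordinates $z^{n_i},z^{k_j},\dots,z^{k_j+p-1}$, the polynomial $\Pi_{k_j}z^{n_i}$ is the vector $(1,r_{k_j-n_i})$. It tends to $(1,0)$ as $k_j\to\infty$. The laws of the helpers do not depend on $k_j$. We claim that, for large $k_j$ and every $i\in I_j$,

$$Y_{i,j+1}z^{n_i}+\sum_{l\text{ helper of }i}Y_{l,j+1}z^{n_l}\;\stackrel d=\;Y_{i,j}\,\Pi_{k_j}z^{n_i}+R_{i,j}, \tag{9}$$

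where $R_{i,j}$ is independent of $Y_{i,j}$ and lies in the span of these $p+1$ monomials.

For a compound Poisson term, (9) is Lemma 4 in Appendix B. For $Y_i\sim\mathrm{Lap}(\lambda)$, let $\Lambda$ be the largest rate of its helper variables $Y_l$. Lemma 3 gives (9) if

$$\frac{\lambda+\Lambda\|r_{k_j-n_i}\|_1}{1-\delta_{j+1}}\le\frac{\lambda}{1-\delta_j}.$$

For this it is enough that

$$\Lambda\,\|r_{k_j-n_i}\|_1\le\lambda\,(\delta_j-\delta_{j+1}). \tag{10}$$

This proves the claim. We take $k_j\ge k_{j-1}+p$ so large that (9) holds and

$$\sum_{i\in I_j}\mathbf E|Y_i|\;\|r_{k_j-n_i}\|_1\le1/j. \tag{11}$$

Add the independent identities (9) and the terms of the further indices. This gives

$$G_{j+1}\stackrel d=\Pi_{k_j}G_j+R_j.$$

Here $R_j$ is independent of $G_j$ and has degree less than $k_j+p$. It is a finite sum of independent terms, each in a fixed subspace of dimension at most $p+1$.

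Now apply $\Pi_{k_{j+1}}$. By (a) and (b), it leaves $\Pi_{k_j}G_j$ unchanged. Take independent random polynomials $Q_1\stackrel d=\Pi_{k_1}G_1$ and $Q_{j+1}\stackrel d=\Pi_{k_{j+1}}R_j$. By induction,

$$Q_1+\dots+Q_J\stackrel d=\Pi_{k_J}G_J\qquad\text{for every }J. \tag{12}$$

*Step 4: passing to the limit.* By (a), the response of $Q_j$ vanishes beyond lag $D_j=k_j+q$. Let $b_{j,s}$, $s\in\mathbb Z$, be copies of this response, independent over all $j$ and $s$. Put

$$X^{(j)}_t=\sum_{k=0}^{D_j}b_{j,t-k}(k).$$

Each $X^{(j)}$ is a finite independent sum of moving averages of the kind stated in the theorem.

Let $(Y_i(t))_t$ be independent i.i.d. sequences with the laws of the $Y_i$, and scale them as before to obtain $Y_{i,J}(t)$. By (12) and (c), the process $X^{(1)}+\dots+X^{(J)}$ has the law of

$$\sum_{i\in I_J}B^{n_i}\bigl(1+B^{k_J-n_i}r_{k_J-n_i}(B)\bigr)\,h(B)\,Y_{i,J}(t).$$

The summands are independent and stationary, so dropping the factors $B^{n_i}$ does not change the law. By (11), the terms containing $r$ have total $L^1$ norm at most $\|h\|_1/J$. Replacing $Y_{i,J}$ by $Y_i$ in the other terms changes the sum by $O(\delta_J)$ in $L^2$.

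What remains is $h(B)\sum_{i\in I_J}Y_i(t)$. By (8) and $\sum_k|h_k|^\tau<\infty$, its finite-dimensional characteristic exponents converge to those of $X$. A series of independent variables that converges in law converges almost surely. Hence $\sum_jX^{(j)}$ exists and has the law of $X$.

*Step 5: reversing the pulses.* We use a standard consequence of the three-series theorem (Doob, 1953, Chapter III). Suppose a countable independent family has characteristic functions whose moduli have a positive product near zero. Then, after subtracting suitable constants, the family is unconditionally summable in probability, so it can be regrouped freely.

By Step 4, this applies to $(b_{j,t-k}(k))_{j,k}$, with constants that do not depend on $t$. Subtract these constants from the responses. This changes the process by one overall constant, which we add back to $b_{1,s}(0)$. Now date each response by its last lag:

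$$P_s(k)=\sum_{j:\,D_j\ge k}b_{j,\,s-D_j}(D_j-k),\qquad k\ge0. \tag{13}$$

The $P_s$ are i.i.d., and regrouping gives $\sum_{s\ge t}P_s(s-t)=\sum_jX^{(j)}_t$. □

Theorem 3 gives no rate of decay for the pulses. For logistic noise, the construction can be made quantitative.

**Theorem 4** *Let $X$ be an ARMA process.*

*(i) Suppose the noise is standard logistic, and let $m\ge2$. Then there are an operator $A$ on $\ell^2$ with $\|A\|<1$ and i.i.d. $\xi_t\in\ell^2$ with $\mathbf E\|\xi_0\|^m<\infty$, such that one coordinate of the stationary solution of (2) has the law of $X$.*

*(ii) For no non-Gaussian noise is there such a representation with $\mathbf E\|\xi_0\|^m<\infty$ for all $m$.*

**Proof.** (i) The logistic characteristic function is $\pi u/\sinh(\pi u)=\prod_{i\ge1}(1+u^2/i^2)^{-1}$. So we can run the preceding proof with $Y_i\sim\mathrm{Lap}(i)$. Choose

$$N_j=(p+1)^{2^{j-1}},\qquad I_j=\{1,\dots,N_j\},\qquad\delta_j=1/N_j,\qquad k_j=T(2^j-1).$$

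There are enough helpers because $N_{j+1}=N_j^2\ge(p+1)N_j$. For $i\in I_j$ we have $k_j-n_i>T2^{j-1}-p$. By (c), a large integer $T$ therefore ensures

$$\|r_{k_j-n_i}\|_1\le\tfrac12N_j^{-3}\qquad\text{for all }j\text{ and all }i\in I_j.$$

This implies (10) and (11).

By (12), the $Q_j$ are centered and have all moments. Moreover,

$$\mathbf E\|\Pi_{k_j}G_j\|_2^2=(1-\delta_j)^2\sum_{i\le N_j}\frac2{i^2}\bigl(1+\|r_{k_j-n_i}\|_2^2\bigr)=\frac{\pi^2}3+O(N_j^{-1}).$$

Taking differences in (12) gives $\mathbf E\|Q_{j+1}\|_2^2=O(N_j^{-1})$. Thus all series converge in $L^2$, and Step 5 needs no constants.

By Jensen's inequality, $\mathbf E\|Q_j\|_2^{2m-2}\le\mathbf E\|\Pi_{k_j}G_j\|_2^{2m-2}$. The right side is bounded in $j$ by the Kahane–Khintchine and Minkowski inequalities, since the $Y_i$ are symmetric and $\sum_i\|Y_i\|_{L^{2m-2}}^2<\infty$. The Cauchy–Schwarz inequality now yields

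$$\mathbf E\|Q_{j+1}\|_2^m=O(N_j^{-1/2}).$$

This bound decays exponentially in $2^j$, while $D_j=O(2^j)$. Hence, for some $\rho\in(0,1)$,

$$\sum_j\rho^{-D_j}\bigl(\mathbf E\|Q_j\|_2^m\bigr)^{1/m}<\infty.$$

The response of $Q_j$ has $\ell^2$ norm at most $\|h\|_1\|Q_j\|_2$. So, with $P_s$ from (13), the sequence $\xi_s(k)=\rho^{-k}P_s(k)$ satisfies $\mathbf E\|\xi_s\|^m<\infty$.

Define $(Ax)(k)=\rho\,x(k+1)$. Then $\|A\|=\rho$. The solution $Z_t=\sum_{k\ge0}A^k\xi_{t+k}$ of (2) has $Z_t(0)=\sum_{k\ge0}P_{t+k}(k)$, which has the law of $X$.

(ii) Suppose such a representation exists, and fix $\rho\in(\|A\|,1)$. Then $X_0$ has all moments, and so does its independent summand $\epsilon_0$. Let $\kappa_m$ be the cumulants of $\epsilon_0$, and put $U_t=\phi(B)X_t=\theta(B)\epsilon_t$. The variables $U_0$ and $U_q$ share only $\epsilon_0$. Therefore, for $m\ge3$,

$$\operatorname{cum}(U_0,\underbrace{U_q,\dots,U_q}_{m-2},X_N)=\kappa_m\,\theta_q^{\,m-2}\,h_N,$$

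where $\theta_q\neq0$ is the leading coefficient of $\theta$.

In (2), only the $\xi_s$ with $s\ge N$ enter $X_N$. Each enters $U_0$ and $U_q$ with a coefficient of norm $O(\rho^s)$. The same cumulant is thus $O(\rho^{(m-1)N})$. Since $\limsup_N|h_N|^{1/N}>0$, it follows that $\kappa_m=0$ for all large $m$. Then $M_{\epsilon_0}$ is the exponential of a polynomial, so $\epsilon_0$ is Gaussian. □

## 5. Examples

Our results are exact statements about distributions, so we give examples in place of simulations. They include most of the noise laws in the experiments of Peters et al. (2009).

**Identifiable noise.** Uniform noise and Poisson noise are light-tailed. So is $\operatorname{sgn}(Z)|Z|^r$ for standard normal $Z$ and $0<r<2$. Apart from the Gaussian case $r=1$, Theorem 1 shows that no hidden linear system can make the rule fail on these processes.

**Reversible noise.** The following laws satisfy (7).

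- The logistic law has $g(x)=1/(e^{|x|}-1)$.
- Stable laws of index $\alpha<2$ with jumps of both signs have $g(x)=c_\pm|x|^{-\alpha}$. The Cauchy law is one of them.
- Student-t laws have $g(x)=\int_0^\infty e^{-l|x|}\,U(dl)$ for a positive measure $U$ (Grosswald, 1976; Halgreen, 1979). Its mass is infinite, since otherwise the characteristic function would decay only polynomially.

Condition (7) is preserved when independent infinitely divisible noise is added. Thus an arbitrarily small logistic perturbation makes an ARMA process with Poisson noise linearly reversible.

**A system that misleads the rule.** Apply Theorem 4(i) to an AR(1) process and reverse time. We obtain a stationary system $Z_t=AZ_{t-1}+\xi_t$ in $\ell^2$, with $\|A\|<1$ and i.i.d. noise of finite variance. One of its coordinates satisfies

$$X_t=\tfrac12X_{t+1}+\eta_t,$$

with logistic $\eta_t$ independent of all later observations. The system runs forward, but the independent residuals appear in the backward fit. Likewise, by Theorem 3, the noncausal Cauchy AR(1) model of speculative bubbles (Gouriéroux & Zakoïan, 2017) has the exact law of a forward superposition.

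**The threshold.** Let the noise be symmetric and infinitely divisible, with Lévy density $|x|^{-3/2}\exp(-|x|^b)$ for some $b>0$. It is light-tailed for $b>1$ and satisfies (7) for $b\le1$. An ARMA process with this noise is therefore linearly reversible if and only if $b\le1$.

Heavy tails alone do not imply reversibility. The sum of independent uniform and Cauchy variables falls under the remark after Theorem 2.

## 6. Discussion and Future Work

For an ARMA process with light-tailed non-Gaussian noise, independence of the residuals determines the direction of time against every linear superposition of independent disturbances. For logistic, Student-t and Cauchy noise it does not. There the inference needs a further assumption about the hidden system. Theorem 4(ii) gives one that suffices: a strict contraction together with moments of all orders.

We have not classified all noise laws. The Laplace law is the simplest open case. It is not light-tailed, and it violates (7) because $g$ stays bounded near zero, whereas our construction needs infinitely many Laplace summands. Theorem 3 also uses rationality of the filter, and we have proved exponential stability only for logistic noise. Removing these two restrictions is a natural next step.

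## A. Common Components of Independent Variables

The following lemma takes the place of the Darmois–Skitovich theorem. Its use of growth and zeros follows the classical proof of Cramér's theorem.

**Lemma 2** *Let $U\in\mathbb R^d$ and $V\in\mathbb R$ be independent and light-tailed. Suppose*

$$(U,V)=(Y,a\cdot Y)+(U',V'),$$

*where $Y$ is centered, has covariance $\Sigma_Y$, and is independent of $(U',V')$. Then, for all $y\in\mathbb R^d$,*

$$K_Y(y+a)=K_Y(y)+a^\top\Sigma_Yy+\tfrac12a^\top\Sigma_Ya.$$

**Proof.** By Fubini's theorem, independent summands of a light-tailed vector are light-tailed. So, for all complex arguments,

$$M_U(y)\,M_V(z)=M_Y(y+za)\,M_{(U',V')}(y,z). \tag{14}$$

For real arguments, take logarithms and differentiate twice in $z$ at $z=0$. Convexity gives

$$0\le\partial_a^2K_Y(y)\le\operatorname{var}V\qquad(y\in\mathbb R^d). \tag{15}$$

Fix a real $y$ and put $f(z)=M_Y(y+za)$. By (15), $|f(z)|\le f(\operatorname{Re}z)\le\exp(C(1+|z|^2))$.

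Suppose $f(z_0)=0$. Then (14) gives $M_U(y+(z_0-z)a)\,M_V(z)=0$ for all $z\in\mathbb C$. This is impossible, since the first entire factor is positive at $z=z_0$ and the second at $z=0$. So $f$ has no zeros, and Hadamard's theorem yields

$$K_Y(y+za)=K_Y(y)+z\,\ell(y)+z^2c(y)\qquad(z\in\mathbb R).$$

The function $c=\lim_{z\to\infty}z^{-2}K_Y(\cdot+za)$ is convex. It is bounded by (15), hence constant. Next,

$$\ell=\lim_{z\to\pm\infty}z^{-1}\bigl(K_Y(\cdot+za)-cz^2\bigr)$$

is both convex and concave, hence affine. The derivatives of $K_Y$ at zero identify $\ell(y)=a^\top\Sigma_Yy$ and $c=\frac12a^\top\Sigma_Ya$. □

## B. Divisibility Conditions

Without light tails, independent variables can share a non-Gaussian component. In this appendix, $W$ has independent coordinates $W_l\sim\mathrm{Lap}(\lambda_l)$, $l=0,\dots,p$, and $f$ denotes its density.

**Lemma 3** *Let $Y\sim\mathrm{Lap}(\lambda)$, and let $v\in\mathbb R^{p+1}$ satisfy $\sum_l|v_l|\lambda_l\le\lambda$. Then $W\stackrel d=Yv+R$ for some $R$ independent of $Y$.*

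**Proof.** For $\eta>0$ let $w_\eta(x)=\sum_l\lambda_l(x_l^2+\eta)^{1/2}$. This function is convex, and $|\partial_vw_\eta|\le\lambda$. Hence

$$\partial_v^2e^{-w_\eta}=\bigl((\partial_vw_\eta)^2-\partial_v^2w_\eta\bigr)e^{-w_\eta}\le\lambda^2e^{-w_\eta}.$$

Letting $\eta\to0$ shows that $f-\lambda^{-2}\partial_v^2f$ is a non-negative tempered distribution, and thus a measure. Its Fourier transform is $(1+(v\cdot u)^2/\lambda^2)\hat f(u)$, which is continuous and equals 1 at zero. It is therefore a probability measure, and we take it as the law of $R$. □

The last lemma perturbs a law by a signed Lévy measure. This device goes back to Lévy and Cramér; see Cuppens (1975) and Lindner et al. (2018).

**Lemma 4** *Let $Y$ be a constant plus a compound Poisson variable with bounded jumps, independent of $W$. Put $e=(1,0,\dots,0)$. For all $v$ close enough to $e$, we have $Ye+W\stackrel d=Yv+R$ for some $R$ independent of $Y$.*

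**Proof.** The constant only translates $R$, so we take it to be zero. Let $\mu$ be the finite, compactly supported Lévy measure of $Y$. Let $\mu_v$ be its image under $y\mapsto yv$, and put $\sigma=\mu_e-\mu_v$.

The function $\log f$ is Lipschitz. So there is a constant $C$ such that, for $|v-e|\le1$,

$$|\sigma*f|\le C|v-e|\,f,\qquad |\sigma|*f\le Cf.$$

It follows that $|\sigma^{*m}*f|\le C^m|v-e|\,f$ for $m\ge1$. Therefore

$$f_R:=\sum_{m\ge0}\frac{\sigma^{*m}*f}{m!}\;\ge\;\bigl(1-\exp(C)\,|v-e|\bigr)f\;\ge\;0$$

when $v$ is close to $e$. Its Fourier transform is

$$\hat f(u)\exp\bigl(\hat\mu_e(u)-\hat\mu_v(u)\bigr)=\hat f(u)\,\frac{\mathbf E\exp(iY\,e\cdot u)}{\mathbf E\exp(iY\,v\cdot u)}.$$

So $f_R$ is a probability density with the required property. □
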